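# ℓ1 Minimization on the Sphere Attains the Optimal Error Rate in Gaussian 1-Bit Compressive Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimizing the $\ell_1$ norm over the unit sphere, subject to agreement with observed signs, is the original decoder of 1-bit compressive sensing. It is also a test problem for ADMM with nonlinear equality constraints. We determine its worst-case accuracy up to absolute constants. First, with high probability, $M$ standard Gaussian sign measurements let it recover every $K$-sparse unit vector in $\mathbb R^N$ with error $O\big(\frac KM\log\frac{e^2NM}{K^2}\big)$, where $K\le\min(M,N)$. The same bound holds for its stationary points below a stated objective level, and for the linear program of Plan and Vershynin. Second, for $K\ge3$, with probability at least $0.95$ no decoder has a smaller order of worst-case error from these measurements, logarithm included. In addition, we find the sharp cost of replacing sign agreement by a quadratic penalty. Finally, given $K$ and a bound $\tau$ on the fraction of adversarially flipped signs, a short sequence of convex programs loses only $O(\tau)$ more, which is optimal.

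## 1 Introduction

Many sensing systems keep only the sign of each linear measurement. Recovering a sparse signal from such data, known as 1-bit compressive sensing [4], is an important application of optimization with nonlinear equality constraints.

Throughout, $\Phi\in\mathbb R^{M\times N}$ has independent standard normal entries and rows $a_i$. An unknown unit vector $x$ produces the bits $y_i=\operatorname{sign}\langle a_i,x\rangle$, with $\operatorname{sign}0=1$. Write $b_-=\max(-b,0)$. Boufounos and Baraniuk [4] proposed the decoder

$$\begin{aligned}\text{minimize}\quad&F(v)=\|v\|_1+L(v),\qquad L(v)=\frac\lambda2\sum_{i=1}^M\big(y_i\langle a_i,v\rangle\big)_-^2\\ \text{subject to}\quad&\|v\|_2=1,\end{aligned}\tag{1}$$

where $0<\lambda\le\infty$. For $\lambda=\infty$, $L$ is zero if all $y_i\langle a_i,v\rangle\ge0$ and infinite otherwise.

Wang and Zhao [22] applied their nonlinear equality-constrained ADMM (neADMM) to Problem (1) with $\lambda=10$ and measured its reconstruction error. They observed oscillating residuals, which they attributed to the absence of a saddle point. Their experiment raises three questions. How accurate is a solution of Problem (1)? Is a stationary point good enough? How large should $\lambda$ be?

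Related decoders have been studied extensively. Jacques et al. [11] showed that any $K$-sparse unit vector with the correct signs has error $O(\frac KM\log\frac{NM}K)$. They also gave a lower bound of order $K/(M+K^{3/2})$. Plan and Vershynin [17] replaced the sphere by a hyperplane and proved the rate $(K/M)^{1/5}$, up to logarithms, for the resulting linear program. Later bounds for $\ell_1$-bounded signals have exponent $1/3$ [6], [7], [15]. Stojanovic et al. [20] showed that in high dimension this exponent is tight for the maximum $\ell_1$-margin decoder, even on sparse signals.

The exponent $1$ was reached by iterative projection methods [6], [10], [13]. In particular, Matsumoto and Mazumdar [13] obtain error $\epsilon$ by hard thresholding from order $\frac K\epsilon\log\frac NK\sqrt{\log\frac1\epsilon}+\frac K\epsilon\log^{3/2}\frac1\epsilon$ measurements. To our knowledge, the exponent $1$ has not been proved for Problem (1) or for the linear program. The known upper and lower bounds for general decoders also differ by logarithms.

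We close both gaps. For $1\le K\le\min(M,N)$, define

$$\varepsilon_K=\frac KM\Big(\log\frac{eN}K+\log\frac{eM}K\Big),\qquad \beta_K=\frac{K^{1/4}}{\sqrt{\lambda M}}.\tag{2}$$

The contributions, all for Gaussian $\Phi$, are as follows.

- **Proved the sharp rate for $\ell_1$ decoding.** With high probability, Problem (1) and its convex counterpart recover all $K$-sparse unit signals with error $O(\varepsilon_K+\beta_K)$. So does every stationary point of Problem (1) below a stated objective level. For $\lambda=\infty$ these decoders have no tuning parameter.
- **Established a matching lower bound.** For $K\ge3$, with probability at least $0.95$ every decoder has worst-case error $\Omega(\min(1,\varepsilon_K))$. A single linear program is therefore optimal up to a constant factor.
- **Determined the effect of the penalty.** For $K\ge2$, an error of order $\min(1,\beta_K)$ is unavoidable in Problem (1).
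- **Obtained optimal recovery from corrupted bits.** If at most $\tau M$ bits are flipped and $K,\tau$ are known, logarithmically many convex programs recover $K$-sparse signals with error $O(\varepsilon_K+\tau)$.

Section 2 presents the decoders and their analysis. Section 3 treats compressible signals and corrupted bits. Section 4 concludes.

## 2 Sphere-Constrained 1-Bit Decoding

We first describe the decoders and bound their error. We then show that the penalty term and the rate are sharp.

The letters $C,c$, with or without subscripts, denote positive absolute constants, and $G$ is a standard normal variable. Always $1\le K\le\min(M,N)$. Let $\sigma_K(x)$ be the $\ell_1$ distance from $x$ to the $K$-sparse vectors, and put

$$s_K(x)=\frac{\sigma_K(x)}{\sqrt K},\qquad E_K(x)=\varepsilon_K+s_K(x),\qquad \|h\|_{(K)}=\max\Big(\|h\|_2,\frac{\|h\|_1}{\sqrt K}\Big).$$

The unit ball of this norm is denoted by $B_K$.

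### 2.1 Decoders

The convex counterpart of Problem (1) is

$$\text{minimize}\quad F(u)\qquad\text{subject to}\quad \ell(u):=\frac{\sqrt{\pi/2}}M\sum_{i=1}^My_i\langle a_i,u\rangle=1.\tag{3}$$

For $\lambda=\infty$ this is the linear program of [17], up to scaling.

A unit vector $v$ is *stationary* for Problem (1) if $\mu v\in\partial F(v)$ for some $\mu\in\mathbb R$. Every local minimizer is stationary. For finite $\lambda$ this is the Lagrange multiplier rule. For $\lambda=\infty$, homogeneity makes $v$ an unconstrained local minimizer of $F-F(v)\|\cdot\|_2$.

**Lemma 1 (Stationary points)** *Every stationary point satisfies $F(v)\le\mu$ and $\mu\langle v,x\rangle\le\|x\|_1$.*

**Proof:** Write $\mu v=\zeta+g$ with $\zeta\in\partial\|v\|_1$ and $g\in\partial L(v)$. For every $\lambda$, we have $g=-\sum_i\gamma_iy_ia_i$ with $\gamma_i\ge0$, and $\langle g,v\rangle=2L(v)$. Pairing with $v$ gives $\mu=\|v\|_1+2L(v)$. Pairing with $x$ gives the second claim, because $\|\zeta\|_\infty\le1$ and $\langle g,x\rangle\le0$. □

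### 2.2 Error Analysis

Suppose that a candidate lies at distance $d$ from $x$. We examine only the order $dM$ rows that are nearly orthogonal to a sparse approximation of $x$. On the orthogonal complement of that approximation, these rows are still independent Gaussians. They detect the error once $dM$ exceeds $M\varepsilon_K$ by a constant factor.

Restricting to such rows is the localization idea of halfspace learning [3]. Combining nets with local Gaussian widths is familiar from [8], [15], and the cone inequality used below comes from [5].

We use three standard estimates. Let $\omega(T)=\mathbb E\sup_{h\in T}\langle a_1,h\rangle$, which orthogonal projection of $T$ cannot increase. By [18, Lemma 2.3],

$$\omega(B_K)\le C\sqrt{K\log(eN/K)}.\tag{4}$$

Let $T$ be a symmetric subset of the Euclidean unit ball and $\Psi$ an $n\times N$ standard Gaussian matrix. For $\xi>0$, with probability at least $1-3e^{-\xi^2/2}$,

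$$\sup_{h\in T}\|\Psi h\|_2\le\sqrt n+\omega(T)+\xi,\qquad \sup_{h\in T}\Big|\frac{\|\Psi h\|_1}n-\sqrt{\tfrac2\pi}\|h\|_2\Big|\le\frac{4\omega(T)+\xi}{\sqrt n}.\tag{5}$$

These are the Gaussian Chevet inequality with concentration [21], and [19, Lemma 2.1].

Fix $K$. For $0<t\le1$ and a unit vector $v$, form $v'$ by keeping the $\min(2K,N)$ entries of largest magnitude and rounding them toward zero to multiples of $t/(100\sqrt K)$. Set $R_t(v)=v'/\|v'\|_2$, or $R_t(v)=e_1$ if $v'=0$. Let $\mathcal N_t$ be the range of $R_t$.

**Lemma 2 (Rounding)** *For all unit vectors $x,v$,*

$$\|R_t(v)-x\|_{(K)}\le6\|v-x\|_2+7s_K(x)+t/17.$$

*If $t\ge\varepsilon_K$, then $\log|\mathcal N_t|\le12M\varepsilon_K$.*

**Proof:** Put $d=\|v-x\|_2$ and $s=s_K(x)$. Let $x'$ keep the $\min(2K,N)$ largest entries of $x$. Each discarded entry has magnitude at most $\sigma_K(x)/K$, so $\|x-x'\|_{(K)}\le s$.

Keeping the largest entries gives a best sparse approximation, so $\|v-v'\|_2\le d+s+t/70$. Also $\|R_t(v)-v'\|_2=1-\|v'\|_2\le\|v-v'\|_2$. Hence

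$$\|R_t(v)-x'\|_2\le3d+3s+t/35.$$

This difference is $4K$-sparse, so its $(K)$-norm is at most twice as large. The first claim follows.

There are at most $(eN/K)^{2K}$ choices of retained coordinates. On each, $v'$ corresponds to an integer vector of $\ell_1$ norm at most $142K/t$. The number of such vectors is at most

$$2^{2K}\binom{\lfloor142K/t\rfloor+2K}{2K}\le(400/t)^{2K}.$$

The second claim follows from $1/t\le M/K$. □

From now on, $\delta=10^{-6}$.

**Lemma 3 (Thin slabs)** *Fix $K$, a unit vector $z$, and $t\in[C_0\varepsilon_K,1/2]$, where $C_0$ is sufficiently large. Let $P$ project orthogonally onto $z^\perp$, and set*

$$I=\{i:t\le\langle a_i,z\rangle\le2t\},\qquad J=\{i:|\langle a_i,z\rangle|\le3t\}.$$

*With probability at least $1-Ce^{-ctM}$, we have $|I|\ge tM/10$, and every $w\in\mathbb R^N$ has the following properties.*

1. *At least $|I|/3$ indices in $I$ satisfy $\langle a_i,Pw\rangle\le-\|Pw\|_2/4+\delta\|w\|_{(K)}$.*
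2. *At most $|I|/12$ indices in $I$ satisfy $|\langle a_i,Pw\rangle|>3\|w\|_{(K)}$.*
3. *$\sum_{i\in J}\langle a_i,Pw\rangle^2\le25tM\|w\|_{(K)}^2$.*

**Proof:** We have $\mathbb E|I|\ge0.24tM$ and $\mathbb E|J|\le2.4tM$. By Chernoff's bound, $n:=|I|\ge tM/10$ and $|J|\le5tM$, except with probability $2e^{-ctM}$. Condition on the numbers $\langle a_i,z\rangle$. The vectors $Pa_i$ remain independent standard Gaussians in $z^\perp$. Property 3 follows from (4) and (5) with $\xi=\sqrt{tM}$.

Let $\psi$ equal $1$ on $(-\infty,0]$, equal $0$ on $[\delta,\infty)$, and be linear in between. Define

$$Z=\sup_{w\in B_K,\ |\theta|\le3}\Big|\frac1n\sum_{i\in I}\psi(\langle a_i,Pw\rangle+\theta)-\mathbb E\psi(\|Pw\|_2G+\theta)\Big|.$$

Symmetrization and contraction [12, Theorem 4.12], applied to $\psi-\psi(0)$, give

$$\mathbb EZ\le\frac{4(\omega(B_K)+3)}{\delta\sqrt n}\le\frac1{200}$$

when $C_0$ is large. Changing one row changes $Z$ by at most $1/n$. By the bounded differences inequality, $Z\le0.01$ except with probability $e^{-cn}$.

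By homogeneity, take $\|w\|_{(K)}=1$. The choice $\theta=\|Pw\|_2/4$ proves Property 1, since $\mathbb P(G\le-1/4)>0.4$. The choice $\theta=3$, applied to $w$ and $-w$, bounds the fraction in Property 2 by $2(\mathbb P(G<-2)+0.01)<1/12$. □

**Definition 1 (Good event)** *Let $\mathcal G$ be the event that the following hold for every $K$ with $C_0\varepsilon_K\le1/2$. The conclusions of Lemma 3 hold for every power of two $t\in[C_0\varepsilon_K,1/2]$ and every $z\in\mathcal N_t$. Moreover, for all $h$,*

$$\Big|\frac{\sqrt{\pi/2}}M\|\Phi h\|_1-\|h\|_2\Big|\le\delta\|h\|_{(K)},\qquad\|\Phi h\|_2\le2\sqrt M\|h\|_{(K)}.\tag{6}$$

For large $C_0$, Lemmas 2 and 3 and estimates (4) and (5) bound the failure probability for one $K$ by

$$3e^{-cM}+\sum_tCe^{12M\varepsilon_K-ctM}\le C'e^{-c'C_0M\varepsilon_K}.$$

There are at most $M$ values of $K$, and $M\varepsilon_K\ge\log(e^2NM)$ for each. We can therefore fix $C_0$ so that

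$$\mathbb P(\mathcal G)\ge1-(eNM)^{-10}.$$

Set $C_1=\max(80C_0,16000)$ and $c_1=1/4800$. The next theorem is the main geometric step. Its auxiliary vector $w$ is needed only in Section 3.2.

**Theorem 1 (Separation)** *Suppose that $\mathcal G$ holds. Let $x,v$ be unit vectors with*

$$d:=\|v-x\|_2\ge C_1E_K(x),\qquad\|v-x\|_1\le200\sqrt K\,d.$$

*For any $w\in\mathbb R^N$, at least $c_1dM$ indices satisfy both*

$$y_i\langle a_i,v\rangle\le-c_1d\qquad\text{and}\qquad|\langle a_i,x+w\rangle|\le d/10+4\|w\|_{(K)}.$$

*In particular, $L(v)\ge\frac12c_1^3\lambda Md^3$.*

**Proof:** Choose a power of two $t\in(d/80,d/40]$. Then $C_0\varepsilon_K\le t\le1/20$ and $s_K(x)\le t/200$. By Lemma 2, $z=R_t(x)$ satisfies $\|x-z\|_{(K)}\le t/10$.

Take the indices given by Property 1 of Lemma 3 for $v-z$. Remove the exceptional indices of Property 2 for $x-z$ and for $x+w-z$. At least $|I|/6\ge c_1dM$ indices remain. Fix one of them.

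First, $y_i=1$, because

$$\langle a_i,x\rangle=\langle x,z\rangle\langle a_i,z\rangle+\langle a_i,P(x-z)\rangle\ge t/2-3t/10>0.$$

Next, put $\alpha=\langle v,z\rangle$. Since $\|v-z\|_{(K)}\le201d$,

$$\langle a_i,v\rangle\le\alpha\langle a_i,z\rangle-\|Pv\|_2/4+201\delta d.$$

If $\alpha\ge-1/2$, then $\|Pv\|_2=\|v-z\|_2\sqrt{(1+\alpha)/2}\ge0.49d$, and the first two terms sum to at most $d/20-0.12d$. If $\alpha<-1/2$, they sum to at most $-t/2\le-d/160$. In both cases $\langle a_i,v\rangle\le-d/200$.

Finally,

$$|\langle a_i,x+w\rangle|\le2t(1+\|w\|_{(K)})+3(t/10+\|w\|_{(K)})\le d/10+4\|w\|_{(K)}.\qquad\square$$

**Theorem 2 (Recovery)** *On $\mathcal G$, and hence with probability at least $1-(eNM)^{-10}$, the following holds for all unit signals $x$, all $\lambda\in(0,\infty]$ and all $K\le\min(M,N)$. Let $v$ be any one of:*

*(a) a global minimizer of Problem (1);*

*(b) a stationary point of Problem (1) with $F(v)\le c_2\min\big(\sqrt{M/\log(eN)},\ \lambda M\big)$;*

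*(c) the vector $u/\|u\|_2$, where $u$ solves Problem (3).*

*Then*

$$\|v-x\|_2\le C\Big(\varepsilon_K+\frac{\sigma_K(x)}{\sqrt K}+\beta_K\Big).$$

**Proof:** Put $h=v-x$ and $d=\|h\|_2$. We may assume $d\ge4C_1E_K(x)$. Since $d\le2$, this gives $E_K(x)\le1/(2C_1)$. Thus (6) applies, and $\|x\|_1\le\sqrt K+\sigma_K(x)\le1.01\sqrt K$. We show in each case that

$$\|v\|_1+\tfrac12L(v)\le\|x\|_1+2\sqrt K\,d+\tfrac12\|h\|_1.\tag{7}$$

(a) Here $F(v)\le F(x)=\|x\|_1$.

(b) We first show that $d\le1$. Suppose not. Put $k=\lceil\|v\|_1^2\rceil$ and $K'=\max(K,k)$. Then $k\le N$ and $k\le2c_2^2M/\log(eN)$. For small $c_2$, this gives $k\le M$ and $\varepsilon_k\le1/(2C_1)$. Therefore

$$E_{K'}(x)\le\varepsilon_k+E_K(x)\le d/C_1,\qquad\|h\|_1\le3\sqrt{K'}\,d.$$

Theorem 1, applied with $K'$, yields $L(v)\ge c_1^3\lambda M/2$. This contradicts the bound on $F(v)$ when $c_2<c_1^3/2$.

Hence $d\le1$. Lemma 1 now gives

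$$F(v)\le\frac{\|x\|_1}{1-d^2/2}\le(1+d)\|x\|_1,$$

which implies (7).

(c) By (6), $\ell(x)\ge0.99$, and $\ell(w)\le\|w\|_2+\delta\|w\|_{(K)}$ for every $w$. The vector $x/\ell(x)$ is feasible, so

$$F(u)\le\gamma:=\|x\|_1/\ell(x)\le1.1\sqrt K.$$

Substituting $u=v/\ell(v)$ gives

$$\|v\|_1+L(v)/\ell(v)\le\gamma\ell(v)=\|x\|_1+\gamma\ell(h).\tag{8}$$

In particular $\ell(v)\le1+\delta\max(1,1.1\ell(v))$, so $\ell(v)\le2$. Also $\gamma\ell(h)\le2\sqrt Kd+\|h\|_1/2$. This proves (7).

To finish, let $S$ index the $K$ largest entries of $x$ in magnitude. Since $\sigma_K(x)\le\sqrt Kd$, the triangle inequality gives

$$\|v\|_1\ge\|x\|_1-2\sigma_K(x)+\|h\|_1-2\|h_S\|_1\ge\|x\|_1+\|h\|_1-4\sqrt K\,d.$$

Together with (7), this yields $\|h\|_1+L(v)\le12\sqrt Kd$. Theorem 1 therefore applies, and

$$\tfrac12c_1^3\lambda Md^3\le L(v)\le12\sqrt K\,d.$$

This is impossible for $\lambda=\infty$. For finite $\lambda$ it gives $d\le C\beta_K$. □

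### 2.3 The Choice of the Penalty $\lambda$

The term $\beta_K$ reflects a real bias of the quadratic penalty.

**Theorem 3 (Penalty bias)** *Let $K\ge2$ and $\lambda<\infty$. There is a fixed $K$-sparse unit vector $x$ such that, with probability at least $0.95$, every stationary point $v$ of Problem (1) satisfies*

$$\|v-x\|_2\ge\min(1,\beta_K)/100.$$

**Proof:** Put $k=\lfloor K/2\rfloor$, and let $\mathbf 1\in\mathbb R^k$ be the all-ones vector. Consider the orthonormal vectors

$$x=(2\cdot\mathbf 1,\ \mathbf 1,\ 0)/\sqrt{5k},\qquad u=(\mathbf 1,\ -2\cdot\mathbf 1,\ 0)/\sqrt{5k}.$$

Let $t=\min(1,\beta_K)/5$ and $x'=x+tu$. Then $\|x'\|_1=\|x\|_1-t\sqrt{k/5}\le\|x\|_1-t\sqrt K/4$. For an independent copy $G'$ of $G$,

$$\mathbb E\big(y_i\langle a_i,x'\rangle\big)_-^2=\mathbb E(|G|+tG')_-^2\le\frac{2t^3}{3\pi}\le\frac{t^3}4.$$

By Markov's inequality, with probability at least $0.95$ we have $L(x')\le2.5\lambda Mt^3\le0.1t\sqrt K$. On this event, $F(x')\le\|x\|_1-0.15t\sqrt K$.

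Let $v$ be stationary. We may assume $d=\|v-x\|_2\le1$, so that $0<\mu\le2\sqrt K$ by Lemma 1. We have $F(v)\ge\|x\|_1-\sqrt Kd$ and $\langle v,x'-v\rangle\ge-d^2/2-td\ge-d$. Convexity gives

$$F(x')\ge F(v)+\mu\langle v,x'-v\rangle\ge\|x\|_1-3\sqrt K\,d.$$

Hence $d\ge t/20$. □

### 2.4 Analysis on the Optimal Rate

We now show that both logarithms in $\varepsilon_K$ are necessary for every decoder, whatever its running time.

**Theorem 4 (Lower bound)** *Let $3\le K\le\min(M,N)$. With probability at least $0.95$, two $K$-sparse unit vectors at distance at least $c\min(1,\varepsilon_K)$ produce the same $M$ bits. Any decoder errs by at least half this distance on one of them.*

The proof has two cases, according to which logarithm dominates.

#### 2.4.1 When the Dimension Dominates

**Proof when $\log(eN/K)>20\log(eM/K)$:** Put $H=\frac K4\log(eN/K)\ge15$.

For $k<n$, an $n$-element set has at least $(n/4k)^{k/2}$ subsets of size $k$ whose pairwise intersections have size less than $k/2$ [9, Lemma 10.12]. Apply this with $k=K-1$ to the coordinates $2,\dots,N$. The normalized indicator vectors form a set $\mathcal U$ of at least $e^H$ unit vectors, at mutual distance at least $1$.

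Let $t=\min(1,H/(162M))$ and $x_u=(e_1+tu)/\sqrt{1+t^2}$ for $u\in\mathcal U$. Let $D_u$ be the set of bits in which $x_u$ and $e_1$ differ. Give each $D\subseteq\{1,\dots,M\}$ the weight $W(D)=\sum_{i\in D}|a_{i1}|/t$. The density of $|G|$ is at most $1$, so

$$\mathbb EW(D_u)\le\frac Mt\,\mathbb E\big[|G|\,\mathbf 1\{|G|\le t|G'|\}\big]\le tM$$

and

$$\mathbb E\sum_De^{-W(D)}=\big(1+\mathbb Ee^{-|G|/t}\big)^M\le e^{tM}.$$

By Markov's inequality, with probability at least $0.95$ the average of $W(D_u)$ over $\mathcal U$ is at most $40tM$, and $\sum_De^{-W(D)}\le40e^{tM}$.

On this event, at least $e^H/2$ vectors $u$ have $W(D_u)\le80tM$. The number of sets with such a weight is at most $40e^{81tM}\le40e^{H/2}<e^H/2$. So two of the vectors $x_u$ produce the same bits. Their distance is at least $t/\sqrt2\ge c\min(1,\varepsilon_K)$. □

#### 2.4.2 When the Number of Measurements Dominates

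In this case we find an unusually large cell of the hyperplane arrangement. The second moment argument resembles the one for symmetric perceptrons [1].

**Proof when $\log(eN/K)\le20\log(eM/K)$:** Put $r=K/M$, $\Lambda=\log(e/r)$ and $t=\eta r\Lambda$, where $\eta\le1/4$ is an absolute constant chosen below. Then $\eta\varepsilon_K/21\le t\le1/4$.

Let $\nu$ be the uniform probability measure on the unit sphere of the first $K-1$ coordinates. Set $b_i=t|a_{iK}|$, $p(b)=\mathbb P(|G|>b)$ and

$$Z=\int\prod_{i=1}^M\frac{\mathbf 1\{|\langle a_i,x\rangle|>b_i\}}{p(b_i)}\,d\nu(x).$$

If $Z>0$, then for some $x$ the vectors $(x\pm te_K)/\sqrt{1+t^2}$ produce the same bits. They are $K$-sparse and at distance at least $t$. Since $\mathbb EZ=1$, Chebyshev's inequality reduces the proof to showing $\mathbb EZ^2\le1.05$.

Let $G_1,G_2$ be standard normal with correlation $\rho$, and put $\kappa=\sqrt{1-\rho^2}$. Let $q_b(\rho)$ be the covariance of $\mathbf 1\{|G_1|\le b\}$ and $\mathbf 1\{|G_2|\le b\}$. It is even in $\rho$, vanishes at $0$, and is at most $b$. For $0\le\rho<1$, Plackett's identity [16] gives

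$$q_b'(\rho)=\frac{e^{-b^2/(1+\rho)}-e^{-b^2/(1-\rho)}}{\pi\kappa}\le\frac{2b^2\rho}{\pi\kappa^3}.$$

Integrating yields $q_b(\rho)\le\frac2\pi b^2(\kappa^{-1}-1)\le b^2\rho^2/\kappa$.

By Jensen's inequality, $p(b)=e^{-b^2/2}\,\mathbb Ee^{-b|G|}\ge e^{-b^2/2-b}$. Hence $p(b_1)^{-2}\le e^{1+a_{1K}^2/8}$, and

$$Q(\rho):=\mathbb E\frac{q_{b_1}(\rho)}{p(b_1)^2}\le C_2\min\big(t,\ t^2\rho^2/\kappa\big).$$

Consequently,

$$MQ(\rho)\le C_2\eta K\min\big(\Lambda,\ r\Lambda^2\rho^2/\kappa\big)\le12C_2\eta K\log(1/\kappa).\tag{9}$$

To verify the last step, note that $\Lambda\le2\log(1/\kappa)$ if $\kappa<e^{-\Lambda/2}$. Otherwise $r\Lambda^2/\kappa\le\Lambda^2e^{1-\Lambda/2}\le6$, and we use $\rho^2\le2\log(1/\kappa)$.

Now let $\rho$ be the inner product of two independent samples from $\nu$. Put $m=K-2\ge K/3$ and $\gamma=72C_2\eta$. Independence of the rows and (9) give

$$\mathbb EZ^2=\mathbb E(1+Q(\rho))^M\le\mathbb E\kappa^{-\gamma m/2}.$$

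The variable $\kappa^2$ has the $\mathrm{Beta}(m/2,1/2)$ distribution. The function $a\,\mathrm B(a,1/2)=\sqrt\pi\,\Gamma(a+1)/\Gamma(a+1/2)$ is increasing, by log-convexity of $\Gamma$. Therefore

$$\mathbb E\kappa^{-m/2}=\frac{\mathrm B(m/4,1/2)}{\mathrm B(m/2,1/2)}\le2.$$

Choose $\eta$ so that $\gamma\le0.05$. Jensen's inequality gives $\mathbb EZ^2\le2^\gamma\le1.05$. □

**Corollary 1 (Exact order)** *Fix $3\le K\le\min(M,N)$ and $\lambda\in(0,\infty]$. With probability at least $0.89$, the worst-case error of the global minimizers of Problem (1), over all $K$-sparse unit signals, lies between*

$$c\min(1,\varepsilon_K+\beta_K)\quad\text{and}\quad C\min(1,\varepsilon_K+\beta_K).$$

**Proof:** Combine Theorems 2, 3 and 4. □

Thus $\lambda\ge\sqrt K/(M\varepsilon_K^2)$ gives the optimal rate. If $K$, $N$ and a finite $\lambda$ are held fixed, the worst-case error decays only like $M^{-1/2}$.

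### 2.5 Relationship to Existing Decoders

For $\lambda=\infty$ and sparse signals, Theorem 2(c) raises the exponent proved in [17] from $1/5$ to $1$ without changing the decoder. It also saves a factor $\sqrt{\log(1/\epsilon)}$ over the measurement bound of [13], and it does not require $K$ as an input.

Xu and Kabashima [23] suggested, from a replica calculation and simulations, that the sphere problem has many local optima with similar errors. Theorem 2(b) shows that all local optima below the stated level obey the same error bound as the global ones.

Problem (3) supplies a starting point below that level. Suppose that $x$ is $K$-sparse, $M\ge CK\log(eN)$ and $\lambda M\ge C\sqrt K$. By (8) and $\ell(v)\le2$, its normalized solution satisfies $F(v)\le5\sqrt K$. Any stationary point with no larger objective, whether found by neADMM or another method, is then covered by Theorem 2(b). This needs no saddle point for Problem (1).

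## 3 Applications

We apply the analysis to signals that are not exactly sparse and to bits that are not all correct.

### 3.1 Compressible Signals

**Corollary 2 (Adaptation)** *Suppose that $\mathcal G$ holds and $\lambda=\infty$. Let $x$ be a unit vector with $\|x\|_q\le k^{1/q-1/2}$, where $0<q\le1$ and $k\ge1$. Every $v$ in Theorem 2 satisfies*

$$\|v-x\|_2\le C\Big(\frac{k\log(e^2NM)}M\Big)^{\frac{2-q}{2+q}}.$$

**Proof:** Let $\xi$ be the quantity in parentheses. We may assume $\xi\le1$. Take $K=\min(N,\lceil k\xi^{-2q/(2+q)}\rceil)$. Then $K\le M$ and $\varepsilon_K\le2\xi^{(2-q)/(2+q)}$. If $K=N$, then $s_K(x)=0$. Otherwise, the bound $\sigma_K(x)\le K^{1-1/q}\|x\|_q$ [9, Proposition 2.3] gives $s_K(x)\le\xi^{(2-q)/(2+q)}$. Apply Theorem 2. □

The exponent runs from the known value $1/3$ at $q=1$ to $1$ as $q\to0$. The decoder uses neither $q$ nor $k$.

### 3.2 Adversarially Corrupted Bits

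Suppose that we observe bits $\tilde y$ that differ from $y$ in at most $\tau M$ places. The changes may depend on both $x$ and $\Phi$.

The following procedure starts from the estimator of [18]. It then uses localized hinge loss minimization, an idea due to [3] and developed for sparse signals in [2], [24]. Its inputs are $K$ and a power of two $r_*\le1/4$.

1. Maximize $\sum_i\tilde y_i\langle a_i,u\rangle$ subject to $\|u\|_2\le1$ and $\|u\|_1\le2\sqrt K$. Set $z=R_{1/2}(u/\|u\|_2)$ and $r=1/4$.
2. While $r>r_*$, solve
$$\text{minimize}\sum_{i:\,|\langle a_i,z\rangle|\le6r}\big(\tilde y_i\langle a_i,u\rangle\big)_-\qquad\text{subject to}\quad\|u-z\|_{(K)}\le r,$$
replace $z$ by $R_r(u/\|u\|_2)$, and halve $r$.
3. Return $z$.

**Theorem 5 (Robust recovery)** *On $\mathcal G$, the procedure returns $z$ with $\|z-x\|_2\le r_*$ for every unit vector $x$ and every such corruption, provided that $r_*\ge C_3(E_K(x)+\tau)$. It solves fewer than $\log_2(1/r_*)$ convex programs.*

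**Proof:** Take $C_3$ large. Then (6) applies, $\|x\|_{(K)}\le1.01$, and $s_K(x)\le r_*/200$. We prove the invariant

$$z\in\mathcal N_{2r},\qquad\|z-x\|_{(K)}\le r.$$

Put $v=u/\|u\|_2$ and $d=\|v-x\|_2$. By Lemma 2, it suffices to show $d\le1/40$ in Step 1 and $d\le r/20$ in Step 2.

For Step 1, define $\tilde\ell$ as in (3) with $\tilde y$ in place of $y$. By (6) and the Cauchy–Schwarz inequality, $|\tilde\ell(w)-\ell(w)|\le6\sqrt\tau\|w\|_{(K)}$. Since $x$ is feasible, $\ell(u-x)\ge-24\sqrt\tau$. Using (6) again,

$$\|u+x\|_2\ge\ell(u+x)-4\delta\ge2-8\delta-24\sqrt\tau.$$

The parallelogram law gives $\|u-x\|_2^2\le32\delta+96\sqrt\tau\le80^{-2}$. Hence $d\le1/40$.

In Step 2, $x$ is feasible by the invariant. Thus $\|u-x\|_{(K)}\le2r$, $\|u\|_2\ge1/2$ and $\|v-x\|_{(K)}\le9r$. Suppose that $d>r/20$. Then Theorem 1 applies with $w=z-x$, and all the indices that it provides occur in the objective. At most $\tau M\le c_1rM/40$ of them are corrupted. So the objective at $u$ is at least $c_1^2r^2M/1600$.

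At $x$, only corrupted indices contribute, each by at most $6r+|\langle a_i,P(x-z)\rangle|$. Property 3 of Lemma 3, with $t=2r$, bounds the objective at $x$ by

$$6r\tau M+r\sqrt{\tau M}\sqrt{50rM}\le14r^2M\sqrt{\tau/r}.$$

Since $\tau/r\le1/C_3$, this contradicts the optimality of $u$. □

For $K$-sparse signals, the smallest admissible $r_*$ gives error $O(\varepsilon_K+\tau)$. If no $r_*$ is admissible, any unit vector meets this bound. This removes the additional logarithmic factors in the guarantee of [14].

The term $\tau$ is necessary whenever $K\ge2$ and $\tau\le1$. Choose a uniformly random pair of unit vectors at angle $\pi\tau$ in a coordinate plane. Each row separates them with probability at most $\tau$, so some pair differs in at most $\tau M$ bits. The adversary can make these two signals indistinguishable, and their distance is at least $2\tau$.

## 4 Conclusions

For Gaussian 1-bit measurements and $3\le K\le\min(M,N)$, the best worst-case error over $K$-sparse unit signals has order $\min(1,\varepsilon_K)$. With exact sign agreement or a sufficiently large penalty, this order is attained by the sphere-constrained program, by its stationary points of small objective value, and by its convex counterpart. A smaller penalty adds an error of order $\beta_K$. With a known corruption level $\tau$, a sequence of convex programs adds only order $\tau$.

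The constants have not been optimized, and the lower bound does not cover other measurement designs. The results describe the points that a solver may return and do not assert that neADMM converges.
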